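# Task Competition by Halving: A Short Proof Without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the task competition theorem of Ramesh and Chaudhari, which bounds the excess risk on one task of a hypothesis trained on several. The difficulty of the theorem lies in a uniform convergence inequality with no logarithmic factor. The original proof quotes this inequality, and its standard proofs need covering numbers and chaining. We replace both tools by a one-variable inequality that compares a sample with a random half of itself. We also correct the statement. Its leading coefficient is printed as $c/k$, where $c$ is the relatedness coefficient and $k$ is the number of tasks, and in this form it is false. We prove it with coefficient $c$, which is what the original argument yields, and show that this cannot be improved.

## 1 Introduction

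A learner that pools data from several tasks gains samples, but it must fit tasks that may disagree. Ramesh and Chaudhari (2022) quantify this trade-off in their task competition theorem, which motivates their Model Zoo method. Their proof reduces the theorem, in a few lines, to the following claim. On $N$ independent samples, which need not be identically distributed, the population risk exceeds the empirical risk by $O(\sqrt{(D-\log\delta)/N})$, uniformly over a class of VC-dimension $D$.

Nearly all the work is in this claim, which they quote. Counting labelings and taking a union bound loses a factor $\sqrt{\log(N/D)}$. The usual remedy is to bound the covering numbers of the class and then run a chaining argument. Our aim is a complete proof that needs neither. We make two contributions.

**1. An elementary proof.** We show that discarding a random half of the sample reduces a Rademacher average by at most a factor of about $\sqrt2$. Iterating this gives the required rate. The only results we import are the Sauer–Shelah lemma and the bounded differences inequality, both of which the standard proof also uses.

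**2. The correct leading coefficient.** The printed theorem has an extra factor $1/k$, which enters in the last line of its proof. We give an example in which the printed bound fails with probability tending to one and the corrected bound is asymptotically an equality.

## 2 An analysis of how pooled tasks compete

We first (i) fix the setting, then (ii) state the theorem, and finally (iii) show that its leading coefficient is sharp.

### 2.1 Problem formulation

Let $H$ be a class of functions $X\to\{0,1\}$ with VC-dimension $D<\infty$. Tasks $P_1,\dots,P_n$ are distributions on $X\times\{0,1\}$. Each task supplies $m$ samples, and all samples are independent. We make the usual assumption that suprema over $H$ are measurable. Logarithms are natural.

Write $e_i(h)=P_i(h(x)\ne y)$ for the risk on task $i$. Fix a minimizer $h_i^*\in H$ of this risk, and let $\mathcal E_i(h)=e_i(h)-e_i(h_i^*)$ be the excess risk. Given a coefficient $c\ge1$, tasks $P_i,P_j$ are *$\rho_{ij}$-related* if

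$$
e_j(h)-e_j(h_i^*)\le c\,\mathcal E_i(h)^{1/\rho_{ij}}\qquad\text{for all }h\in H. \tag{1}
$$

The target task is $P_1$. We abbreviate $\rho_i=\rho_{i1}$ and number the tasks so that $1=\rho_1\le\dots\le\rho_n$. For a fixed $k\le n$, put $\rho_{\max}=\rho_k$ and $\bar e(h)=\frac1k\sum_{i\le k}e_i(h)$. Let $\hat e(h)$ be the fraction of the $km$ samples from the first $k$ tasks that $h$ misclassifies, and let $\hat h^k$ minimize $\hat e$ over $H$.

### 2.2 Pooling trades disagreement between tasks against sample size

**Theorem 1 (Task competition).** *Suppose that $P_i,P_1$ are $\rho_i$-related with coefficient $c$ for each $i\le k$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in H$, and in particular $h=\hat h^k$, satisfies*

$$
\mathcal E_1(h)\le\frac1k\sum_{i=1}^k\mathcal E_1(h_i^*)+c\left(\hat e(h)+c'\sqrt{\frac{D-\log\delta}{km}}\right)^{1/\rho_{\max}} \tag{2}
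$$

*with $c'=85$.*

All proofs are in Appendix A. The first term measures how poorly the optimal hypotheses of the other tasks do on the target. The second combines the training error with the cost of estimation from $km$ samples.

**Remark 2 (Relation to the printed statement).** Ramesh and Chaudhari state (2) with $c/k$ in front of the bracket. Their proof bounds the *average* $\frac1k\sum_i\mathcal E_i(h)^{1/\rho_i}$, and its final display substitutes that bound for the *sum*. Without this slip, their argument gives exactly (2), with $c'$ unspecified. If the printed $c$ is instead read as a new constant that may depend on the number of tasks, then Theorem 1 gives the printed inequality verbatim with the constant $nc$, since $c\le nc/k$.

### 2.3 The leading coefficient does not shrink with the number of tasks

**Proposition 3 (Sharpness).** *For every $k\ge5$ there are a finite class $H$ and $k$ tasks with the following properties. Every pair of tasks satisfies (1) with $c=\rho_{ij}=1$, and $\mathcal E_1(h_i^*)=0$ for all $i$. As $m\to\infty$, both $\mathcal E_1(\hat h^k)$ and $\hat e(\hat h^k)$ converge to $1/2$ in probability.*

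For these tasks and $h=\hat h^k$, both sides of (2) tend to $1/2$. If the leading coefficient is replaced by any smaller number, the bound fails with probability tending to one, whatever the value of $c'$. In particular, no coefficient $C/k$ with an absolute constant $C$ is valid.

## 3 Halving: A bound on Rademacher averages that needs no covers

For a finite set $I$ and a nonempty $A\subseteq\{-1,1\}^I$, define

$$
R(A)=\mathbb E\max_{a\in A}\sum_{i\in I}\sigma_ia_i,
$$

where the $\sigma_i$ are independent uniform signs. For $T\subseteq I$, let $A_T$ be the set of restrictions of elements of $A$ to $T$. The VC-dimension of $A$ is the largest $|T|$ for which $A_T=\{-1,1\}^T$.

Suppose we erase each sign with probability $1/2$ and multiply the survivors by $\sqrt2$. This preserves their means and variances, so it should have little effect on a smoothed maximum. With a multiplier slightly larger than $\sqrt2$, the expected smoothed maximum cannot decrease at all. This gives the following lemma.

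**Lemma 4 (Halving).** *Let $T$ be a random half of $I$, meaning that each element is kept independently with probability $1/2$. For every $\beta>0$,*

$$
R(A)\le\sqrt2\,\frac{\sinh\beta}{\beta}\;\mathbb E\,R(A_T)+\frac{\log|A|}{\beta}.
$$

Starting from $N$ coordinates, we halve until about $D$ remain, at which point the Rademacher average is trivially at most about $D$. The factors $\sqrt2$ multiply to about $\sqrt{N/D}$, and the other losses are summable.

**Lemma 5 (Rademacher average of a VC class).** *If $A\subseteq\{-1,1\}^N$ has VC-dimension at most $D$, then $R(A)\le60\sqrt{2DN}$.*

**Remark 6 (Why the logarithm disappears).** The union bound gives $R(A)\le\sqrt{2N\log|A|}$, in which the number of labelings affects the main term. In Lemma 4 it appears only in an additive error. At sample size $2^jD$ we take $\beta=2^{-j/4}$. The error is then at most $(j+1)2^{j/4}D$, which is of lower order than the target $2^{j/2}D$.

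## 4 Related work

**Learning from multiple tasks.** Condition (1) adapts the transfer exponent of Hanneke and Kpotufe (2019, 2020), who also analyze pooling when the tasks share an optimal hypothesis. The reduction of Theorem 1 to uniform convergence, display (4) below, is due to Ramesh and Chaudhari (2022), and we reproduce it in full. We know of no other proof of their theorem.

**Uniform convergence without a logarithm.** Symmetrization and counting go back to Vapnik and Chervonenkis (1971). Up to its constant, Lemma 5 is classical. It follows from the covering bound and chaining method of Dudley (1978), with refinements by Talagrand (1994) and Haussler (1995). The closest work in spirit is that of Csikós and Mustafa (2020), whose elementary proof of optimal sampling bounds still uses chaining. Recent treatments, such as Alon et al. (2026) and Zhang (2026, Lemma S3.3), also proceed through covers and chaining.

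**Replacement and subsampling.** Exchanging random variables one at a time is Lindeberg's method; see Chatterjee (2006). Comparing expected maxima through log-partition functions appears in Talagrand (2002) and Sharma (2023). Our comparison with a random subset of coordinates was suggested by the inequalities of Samorodnitsky (2016), which compare noise with erasure. Repeated halving is familiar from discrepancy theory (Matoušek et al., 1993). We have not seen Lemma 4, or this derivation of Lemma 5, in the literature.

## 5 Discussion

A complete proof of Theorem 1 along the usual route has three further components beyond symmetrization, concentration and Sauer–Shelah. These are a covering bound for VC classes that is independent of the sample size, a maximal inequality for sub-Gaussian variables, and a decomposition of each hypothesis along a chain of nets. Lemma 4 replaces all three, and its proof amounts to expanding a square. A sum over dyadic scales remains, but the scales are now sample sizes, and no distance between hypotheses is ever introduced.

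The correction in Remark 2 leaves the qualitative message of Ramesh and Chaudhari intact. Adding tasks increases the sample size $km$, but it can also increase the disagreement term, the training error and the exponent $\rho_{\max}$.

## Appendix A: Proofs

We use two classical facts.

- **Sauer–Shelah lemma** (Sauer, 1972; Shelah, 1972). If $A\subseteq\{-1,1\}^T$ has VC-dimension at most $D$, then $|A|\le\sum_{l\le D}\binom{|T|}{l}$.
- **Bounded differences inequality** (McDiarmid, 1989). Let $Z$ be a function of $N$ independent variables that changes by at most $1/N$ when any one of them is changed. Then $Z\le\mathbb EZ+\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$.

**Proof of Lemma 4.** For $x\in\mathbb R^I$, let $F(x)=\log\sum_{a\in A}e^{\langle x,a\rangle}$. Then

$$
\max_{a\in A}\langle x,a\rangle\le F(x)\le\max_{a\in A}\langle x,a\rangle+\log|A|.
$$

With all coordinates but one held fixed, $F$ has the form $f(t)=\log(ue^t+ve^{-t})$, where $u,v\ge0$ and $u+v>0$. Since $(ue^t+ve^{-t})(ue^{-t}+ve^t)=(u+v)^2+4uv\sinh^2t$,

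$$
\frac{f(t)+f(-t)}2=f(0)+\frac12\log(1+\theta\sinh^2t),\qquad\theta=\frac{4uv}{(u+v)^2}\in[0,1].
$$

Put $s=\sinh\beta$ and $\gamma=\sqrt2\,s$. From $\sinh\gamma\ge\gamma+\gamma^3/6$ we get $\sinh^2\gamma\ge\gamma^2+\gamma^4/3\ge2s^2+s^4$. Hence

$$
(1+\theta s^2)^2\le1+\theta(2s^2+s^4)\le1+\theta\sinh^2\gamma. \tag{3}
$$

Let $\eta_i$ be the indicator of $i\in T$, independent of the signs. By (3),

$$
\mathbb Ef(\beta\sigma_i)=f(0)+\tfrac12\log(1+\theta s^2)\le f(0)+\tfrac14\log(1+\theta\sinh^2\gamma)=\mathbb Ef(\gamma\eta_i\sigma_i).
$$

This holds for all values of the other coordinates. By independence, we can therefore replace $\beta\sigma_i$ by $\gamma\eta_i\sigma_i$, one coordinate at a time, without decreasing $\mathbb EF$. Thus

$$
\beta R(A)\le\mathbb EF\big((\beta\sigma_i)_i\big)\le\mathbb EF\big((\gamma\eta_i\sigma_i)_i\big)\le\gamma\,\mathbb ER(A_T)+\log|A|.\qquad\blacksquare
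$$

**Proof of Lemma 5.** If $D=0$, then $A$ is a singleton and $R(A)=0$. If $N\le D$, then $R(A)\le N\le\sqrt{DN}$. Otherwise choose $J$ with $N\le2^JD<2N$.

Let $T_J=\{1,\dots,N\}$ and let $T_{j-1}$ be a random half of $T_j$, so that $\mathbb E|T_j|\le2^jD$ for $0\le j\le J$. Restriction does not increase VC-dimension, so Sauer–Shelah gives

$$
|A_{T_j}|\le\sum_{l\le D}\binom{|T_j|}{l}\le2^{jD}(1+2^{-j})^{|T_j|},\qquad\text{and hence}\qquad\mathbb E\log|A_{T_j}|\le(j+1)D.
$$

Put $r_j=\mathbb ER(A_{T_j})/(2^{j/2}D)$ and $q=2^{-1/4}$. Then $r_0\le\mathbb E|T_0|/D\le1$. Apply Lemma 4 to $A_{T_j}$ with $\beta=q^j$ and average over $T_j$. Comparing power series shows that $\sinh\beta\le\beta e^{\beta^2/6}$, so

$$
r_j\le e^{q^{2j}/6}\,r_{j-1}+(j+1)q^j.
$$

Unrolling this recursion gives

$$
r_J\le\exp\Big(\frac16\sum_{j\ge1}q^{2j}\Big)\sum_{j\ge0}(j+1)q^j=\frac{e^{(1+\sqrt2)/6}}{(1-q)^2}<1.5\cdot40=60.
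$$

Therefore $R(A)=2^{J/2}D\,r_J\le60\sqrt{2DN}$. $\blacksquare$

**Proof of Theorem 1.** Since $0\le\mathcal E_i(h)\le e_i(h)\le1$, condition (1) gives $\mathcal E_1(h)\le\mathcal E_1(h_i^*)+c\,e_i(h)^{1/\rho_{\max}}$ for each $i\le k$. Averaging over $i$ and using the concavity of $t\mapsto t^{1/\rho_{\max}}$,

$$
\mathcal E_1(h)\le\frac1k\sum_{i=1}^k\mathcal E_1(h_i^*)+c\,\bar e(h)^{1/\rho_{\max}}. \tag{4}
$$

It remains to bound $Z=\sup_{h\in H}(\bar e(h)-\hat e(h))$.

List the pooled samples as $z_1,\dots,z_N$, where $N=km$. Let $\ell_h(x,y)$ be $1$ if $h(x)\ne y$ and $-1$ otherwise. The set $A=\{(\ell_h(z_t))_{t\le N}:h\in H\}$ has VC-dimension at most $D$. Indeed, if all loss patterns occur on some set of samples, then all labelings occur on their inputs.

Let $(z_t')$ be an independent copy of $(z_t)$. Exchanging $z_t$ with $z_t'$ preserves the joint distribution, even though different $t$ may come from different tasks. Since $\mathbb E\hat e(h)=\bar e(h)$,

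$$
\begin{aligned}
\mathbb EZ&\le\frac1{2N}\,\mathbb E\sup_h\sum_t\big(\ell_h(z_t')-\ell_h(z_t)\big)\\
&=\frac1{2N}\,\mathbb E\sup_h\sum_t\sigma_t\big(\ell_h(z_t')-\ell_h(z_t)\big)\le\frac{\mathbb ER(A)}N\le60\sqrt{\frac{2D}N},
\end{aligned}
$$

where the last step is Lemma 5. Changing one sample changes $Z$ by at most $1/N$. By bounded differences and Cauchy–Schwarz, with probability at least $1-\delta$,

$$
Z\le60\sqrt{\frac{2D}N}+\sqrt{\frac{\log(1/\delta)}{2N}}\le\sqrt{7200.5}\,\sqrt{\frac{D-\log\delta}N}\le85\sqrt{\frac{D-\log\delta}{km}}.
$$

Substituting $\bar e(h)\le\hat e(h)+Z$ into (4) gives (2). $\blacksquare$

**Proof of Proposition 3.** Let $X=\{1,\dots,k\}\times\{0,1\}$. Under $P_j$, the input is $(j,b)$ for a fair bit $b$, and the label is $0$. Take $H=\{g,h_1,\dots,h_k\}$, where

$$
g(j,b)=b,\qquad h_i(j,b)=\mathbf 1\big[j\notin\{1,i\}\big].
$$

Then $e_j(g)=1/2$ and $e_j(h_i)=\mathbf 1[j\notin\{1,i\}]$. We take $h_i^*=h_i$, so that $\mathcal E_i=e_i$ and $\mathcal E_1(h_i^*)=0$.

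Condition (1) with $c=\rho_{ij}=1$ reads $e_j(h)-e_j(h_i)\le e_i(h)$. There are three cases.

- If $j\notin\{1,i\}$, the left side is at most $0$.
- If $j=i$, the two sides are equal.
- If $j=1$, it says $e_1(h)\le e_i(h)$. This holds with equality for $g$, and every other hypothesis has $e_1(h)=0$.

Every $h_i$ has $\hat e(h_i)\ge1-2/k\ge3/5$, while $\hat e(g)\to1/2$ by the law of large numbers. So $\hat h^k=g$ with probability tending to one, and $\mathcal E_1(g)=1/2$. $\blacksquare$

## Appendix B: Frequently asked questions (FAQs)

1. **The original proof fits in half a page. In what sense is this one simpler?** That half page consists of (4) and an appeal to the bound on $Z$. If that bound is taken for granted, our proof is just its first paragraph. The simplification is in the complete argument, starting from the two classical facts in Appendix A. Section 5 lists the components that are removed.

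2. **Could one avoid Lemma 5 by giving up a little?** Yes, but the result would be weaker than Theorem 1. A plain union bound adds a logarithm inside the square root. A relative deviation bound avoids this logarithm but puts a constant larger than one in front of $\hat e(h)$. Lemma 5 retains both the rate and the sharp coefficient.

3. **Do the labels have to be binary?** This is used only to bound the VC-dimension of the loss patterns by that of $H$. For any label set, the same proof works with $D$ taken to be the VC-dimension of the loss class $\{\ell_h:h\in H\}$.
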